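\documentclass[10pt]{article}
\usepackage[a4paper,left=30mm,right=30mm,top=30mm,bottom=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\del{\partial}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\be{\mathbf{e}}
\def\mr{m_{\mathrm{roof}}}
\def\ma{m_{\mathrm{arch}}}
\def\UL{U_{\mathrm{Lip}}}
\def\UC{U_{\mathrm{cont}}}
\def\UM{U_{\mathrm{meas}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{On the non-existence of optimal roofs between two walls\\
under self-weight at zero Poisson ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
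\maketitle

\begin{abstract}
\noindent We ask whether a stiffest elastic roof, bounded by a graph and a
vertical translate of it, exists when no regularity bound is imposed on the
graph. The roof is clamped at two opposite walls and free at the other two
sides. Its profile is confined by an up-down symmetric envelope that closes at
the walls, and its material is isotropic with Poisson ratio zero. In the plane
an optimal arch exists among measurable profiles, for any self-weight and
uniform snow load. In three dimensions no optimal roof exists under
self-weight, whatever the span, width, thickness and envelope. The same is true
under light snow, and under any uniform snow load if the span is long. In these
cases a Lipschitz roof whose compliance is within a small $\eps$ of the infimum
has area at least $c\,\eps^{-1/2}$. For small nonzero Poisson ratio, and for
wide roofs clamped on all four sides, we bound the roughness of almost optimal
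shapes from below but do not prove non-existence.
\end{abstract}

\section{Introduction}

Hinz, Magoul\`es, Rozanova-Pierrat, Rynkovskaya and Teplyaev \cite{HMRRT} model
a roof as an elastic body of given volume whose upper side is a vertical
translate of its lower side. They prove that a roof of least compliance exists
among domains with a fixed cone parameter, following Chenais \cite{Chenais},
and also among uniform domains with fixed parameters
\cite[Theorem 3 and Corollary 1]{HMRRT}. These parameters provide compactness,
but they are not part of the mechanical problem. It is natural to ask whether
they can be dropped, or whether the optimal roof keeps changing as they are
relaxed.

General experience does not settle this. Ill-posed design problems are known
since Murat \cite{Murat}, see also \cite{Allaire}. For plates of variable
thickness Cheng and Olhoff \cite{CO} observed the formation of fine ribs, and
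Kohn and Vogelius \cite{KV} studied the limit models. Hornung, Rumpf and Simon
\cite{HRS} showed that a rib of hard material can beat all one-dimensional
designs of a cylindrically bent plate. In these problems material is
redistributed over the ground plan. A roof has no such freedom: every vertical
line meets it in a single interval of the same length. Corrugations do appear
in numerical optimization of shells of constant thickness
\cite[Section 4.2]{Kobayashi}, but shell models do not describe wavelengths
below the thickness, where one might expect the refinement to stop. On the
other hand, plane elasticity has existence theorems that need only topological
constraints, due to Chambolle \cite{Chambolle} after the scalar result of
\v{S}ver\'ak \cite{Sverak}. For vaults with a free distribution of material
the design problem can even be reduced to a convex program \cite{Bolbotowski}.
We know of no earlier result that decides the question for roofs.

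We answer it in three-dimensional linear elasticity for a roof that spans two
opposite walls. In contrast to \cite{HMRRT}, the other two vertical sides are
free. The profile is confined by an envelope which is symmetric under
reflection in the horizontal plane and closes at the walls. The material law is
that of \cite{HMRRT} with the identity as coefficient matrix, that is, the
isotropic law with Poisson ratio zero. The loads are the weight of the roof and
a uniform layer of snow.

The answer depends on the dimension. For plane roofs, which we call arches, no
regularity bound is needed. The compliance is weakly$^\ast$ lower
semicontinuous in the profile, it has a minimum among measurable profiles, and
this minimum is the infimum over smooth ones, Theorem \ref{T:arch}. In three
dimensions some corrugated roof is strictly stiffer than all arches, Theorem
\ref{T:gap}. This holds for every span, thickness and envelope if the snow is
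absent or light, and for every snow load if the span is long. In these cases
almost optimal roofs oscillate with an amplitude bounded from below on scales
that tend to zero, Theorem \ref{T:main}. Hence there is no optimal roof, be it
Lipschitz, continuous or measurable, and the area of almost optimal roofs
diverges at least like the inverse square root of their excess compliance,
Corollary \ref{C:none}.

The proof rests on two operations. The first is folding: a roof is compressed
along the walls and repeated by reflection. This keeps the stresses in the
planes perpendicular to the walls and damps all others, so an optimal roof
would have to consist of arches that do not interact. The second is mixing: two
arches are placed side by side in thin slices and share their stresses where
they overlap. Under self-weight an optimal arch remains optimal when it is
turned upside down. We show that mixing the two gives a strict gain unless the
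arch is flat, and that the flat arch can be improved by another mixture. The
affine invariance of equilibrium behind the first operation is classical
\cite{Rankine}, and the inversion of an arch goes back to Hooke.

Weaker conclusions hold for small nonzero Poisson ratio, Corollary
\ref{C:none} (ii), and for wide roofs clamped on all four sides as in
\cite{HMRRT}, Corollary \ref{C:four}. There we obtain lower bounds on the area
or slope of almost optimal roofs, and we do not decide existence.

Section \ref{S:not} fixes notation. Section \ref{S:var} contains the
variational formulation and the folding lemma. Arches are treated in Section
\ref{S:arch}, mixing in Section \ref{S:gap} and non-existence in Section
\ref{S:none}. Appendices \ref{A:corner}--\ref{A:cont} supply a corner
regularity statement and two approximation arguments.

\section{Some notation}\label{S:not}

Points of $\R^3$ are written $(x,y,z)$, with $z$ vertical, and the unit vectors
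are $\be_1,\be_2,\be_3$. We put $E=\be_3\otimes\be_3$ and
$e(\bv)=\frac12(\nabla\bv+(\nabla\bv)^t)$. Plane objects depend on $(x,z)$ and
carry the indices $1$ and $3$. When needed, they are extended to three
dimensions by zero entries. For a symmetric $3\times3$ matrix we write
\[
\sigma_\parallel=(\sigma_{ij})_{i,j\in\{1,3\}},\qquad
\sigma_\perp=(\sigma_{12},\sigma_{32}).
\]
The symbol $\|\cdot\|$ denotes the $L^2$-norm. For $r>0$ we fix a smooth
nondecreasing function $\chi_r$ equal to $0$ on $(-\infty,-r]$ and to $1$ on
$[r,\infty)$.

Let $I=(0,L)$ and $S=I\times\R$. Sobolev regularity and convergence on $S$
refer to all rectangles $I\times(-R,R)$. We use three standard facts about a
function $\psi\in W^{1,2}$ of two variables.
\begin{enumerate}
\item[(T1)] Its traces on vertical segments depend continuously on $x$ in $L^2$.
\item[(T2)] Its traces on Lipschitz curves belong to $W^{1/2,2}$. Hence a trace
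on a segment which takes at most two values is constant. A trace which is
Lipschitz on each of two adjacent sides of a rectangle has no jump at their
common corner.
\item[(T3)] If its trace vanishes on a radius of a disc $B$, then its mean over
$B$ has modulus at most $C\|\nabla\psi\|_{L^2(B)}$, with an absolute constant $C$.
\end{enumerate}

\section{Variational formulation and classes of roofs}\label{S:var}

We fix a span $L>0$, a width $b>0$ and a thickness $h=2a>0$. The ground plan is
$\omega=I\times(0,b)$. The weight per unit volume is $\rho>0$, the snow load
per unit area of the plan is $s\ge0$, and $p=\rho h+s$. We also fix an
\emph{envelope}, by which we mean a function
\[
H\in C([0,L]),\qquad H>0\text{ on }I,\qquad H(0)=H(L)=0,
\]
and put $Z=a+\max H$. A \emph{profile} is a measurable function $F$ on $\omega$
with $|F(x,y)|\le H(x)$. It defines the roof
\[
\Omega_F=\{(x,y,z)\in\omega\times\R\ |\ |z-F(x,y)|<a\}.
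\]
All these roofs have the same volume. We write $\UL\subset\UC\subset\UM$ for
the classes of profiles that are Lipschitz, continuous on $\overline\omega$,
and measurable. No bound on the Lipschitz constant is imposed.

For $F\in\UL$, with upper side $\Gamma_{\mathrm{up}}$ and outer normal $n$, the
elasticity system is
\begin{equation}\label{E:system}
\begin{cases}
\dv\sigma=\rho\,\be_3&\text{in }\Omega_F,\\
\bu=0&\text{on }\Gamma_{\mathrm{Dir}}=\{0,L\}\times[0,b]\times[-a,a],\\
\sigma n=-s\,n_3\be_3&\text{on }\Gamma_{\mathrm{up}},\\
\sigma n=0&\text{on the rest of }\del\Omega_F,
\end{cases}
\end{equation}
where $e(\bu)=(1+\nu)\sigma-\nu(\tr\sigma)\mathrm{Id}$ and
$\nu\in(-1,\frac12)$ is the Poisson ratio.

To include rough profiles we work with stresses. Let $\tau(t)$ equal $0$ for
$t<-a$, $\rho(t+a)$ for $|t|\le a$, and $p$ for $t>a$, and put
$\tau_F=\tau(z-F)$. The work of the loads on
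$\bv\in\mathcal D:=C_c^\infty(I\times\R^2)^3$ is
\[
\ell_F(\bv)=-\rho\int_{\Omega_F}v_3-s\int_\omega v_3(x,y,F+a)
=\int_{\omega\times\R}\tau_F\,\del_zv_3 .
\]
Let $\Sigma(F)$ be the set of symmetric matrix fields $\sigma\in L^2$ which
vanish a.e.\ outside $\Omega_F$ and satisfy $\int\sigma:e(\bv)=\ell_F(\bv)$ for
all $\bv\in\mathcal D$. The \emph{compliance} is
\[
J_\nu(F)=\min_{\sigma\in\Sigma(F)}\int j_\nu(\sigma),\qquad
j_\nu(\sigma)=(1+\nu)|\sigma|^2-\nu(\tr\sigma)^2,
\]
with $J_\nu(F)=\infty$ if $\Sigma(F)$ is empty. We write $J=J_0$. By the Riesz
representation theorem, $J(F)^{1/2}$ is the best constant in
\begin{equation}\label{E:dual}
\ell_F(\bv)\le J(F)^{1/2}\,\|e(\bv)\|_{L^2(\Omega_F)},\qquad\bv\in\mathcal D.
\end{equation}
For $F\in\UL$ the space $\mathcal D$ is dense in the space of
$W^{1,2}(\Omega_F)$-fields vanishing on $\Gamma_{\mathrm{Dir}}$. Then
$J_\nu(F)$ is the usual compliance $\int\sigma:e(\bu)$ of \eqref{E:system},
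which is the functional of \cite{HMRRT} with $c_1=0$ and $c_2=1$.

\begin{lemma}[Folding]\label{L:fold}
Let $F$ be a profile, $\sigma\in\Sigma(F)$ and $b'>0$. Let
$\pi_n:[0,b']\to[0,b]$ be continuous and map each of $n$ equal subintervals
affinely onto $[0,b]$. The profiles $F_n(x,y)=F(x,\pi_n(y))$, of width $b'$,
satisfy
\[
\limsup_{n\to\infty}\frac{J_\nu(F_n)}{b'}\le\frac1b\int j_\nu(\sigma_\parallel).
\]
\end{lemma}

\begin{proof}
Consider one of the $n$ strips, on which $\pi_n'=q=\pm nb/b'$. Let $T$ be the
affine map that equals $(x,\pi_n(y),z)$ there. Put
$Q=\mathrm{diag}(1,1/q,1)$ and $\sigma_n=Q(\sigma\circ T)Q$. For
$\bv\in\mathcal D$ the field $\tilde\bv=Q\bv\circ T^{-1}$ satisfies
$e(\tilde\bv)\circ T=Qe(\bv)Q$. Hence the integral of $\sigma_n:e(\bv)$ over
the strip is $|q|^{-1}\ell_F(\tilde\bv)$, which is the contribution of the
strip to $\ell_{F_n}(\bv)$. Summing over the strips gives
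$\sigma_n\in\Sigma(F_n)$ and
$J_\nu(F_n)\le\frac{b'}b\int j_\nu(Q\sigma Q)$. Finally
$Q\sigma Q\to\sigma_\parallel$ in $L^2$.
\end{proof}

Folding preserves each of the three classes. In particular the number
\[
\mr:=\frac1b\inf_{\UL}J
\]
does not depend on $b$. Continuous profiles, including fractal ones, give the
same value. We prove this in Appendix \ref{A:cont}.

\begin{lemma}\label{L:cont}
We have $\inf_{\UC}J=b\,\mr$.
\end{lemma}

\section{Optimal arches realizing the energy minimum}\label{S:arch}

In this section and the next, $\nu=0$. An \emph{arch} is a measurable function
$f$ on $I$ with $|f|\le H$. We call it \emph{smooth} if $f\in C_c^\infty(I)$.
We define $\Omega_f\subset S$, $\tau_f$, $\ell_f$, $\Sigma(f)$ and $J(f)$ as
above, with plane fields and without the variable $y$, and set
$\ma=\inf_fJ(f)$. Since $\tau$ increases from $0$ to $p$,
\begin{equation}\label{E:tau}
\|\tau_f-\tau_g\|^2\le p^2\|f-g\|_{L^1(I)}.
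\end{equation}

If $\sigma\in\Sigma(f)$, then $\sigma-\tau_fE$ is divergence free in $S$.
Hence
\begin{equation}\label{E:airy}
\sigma=\mathcal A\phi+\tau_fE,\qquad
\mathcal A\phi=\begin{pmatrix}\phi_{zz}&-\phi_{xz}\\-\phi_{xz}&\phi_{xx}\end{pmatrix},
\end{equation}
with $\phi\in W^{2,2}$. We normalize $\phi$ to vanish for $z<-Z$. For $z>Z$ it
equals a polynomial $P$ such that $P+\frac p2x^2$ is affine. As $\phi_{zz}=0$
outside $\Omega_f$, we obtain
\begin{equation}\label{E:bc}
\phi=0\ \text{ a.e.\ on }\{z<f-a\},\qquad
\phi=P\ \text{ a.e.\ on }\{z>f+a\}.
\end{equation}
Conversely, any $\phi\in W^{2,2}$ satisfying \eqref{E:bc} with such a $P$
defines an element of $\Sigma(f)$ by \eqref{E:airy}, because the gradient of a
Sobolev function vanishes a.e.\ on its zero set. We call $\phi$ an \emph{Airy
function for $f$}. For a smooth arch an example is
\begin{equation}\label{E:example}
\phi=-\tfrac p2x^2\chi_a(z-f(x)).
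\end{equation}

We prove lower semicontinuity in a form that allows small errors, as needed in
Section \ref{S:none}.

\begin{proposition}\label{P:lsc}
Let $f_n$ be arches converging weakly$^\ast$ in $L^\infty(I)$ to $f$. Let
$\sigma_n\in L^2(S)$ be symmetric fields that vanish for $|z|>Z$, and assume
that
\begin{enumerate}
\item[(a)] $\int_{S\setminus\Omega_{f_n}}|\sigma_n|\to0$,
\item[(b)] $r_n:=\dv(\sigma_n-\tau_{f_n}E)\to0$ in distributions, and the first
component of $r_n$ is bounded in $L^2(S)$.
\end{enumerate}
Then $J(f)\le\liminf_n\|\sigma_n\|^2$. If $\|\sigma_n\|^2\to J(f)<\infty$, then
$f_n\to f$ in $L^1(I)$.
\end{proposition}

\begin{proof}
Passing to a subsequence, we may assume that $\|\sigma_n\|$ has a finite limit,
that $\sigma_n\rightharpoonup\bar\sigma$, and that $(f_n)$ generates a Young
measure $(\mu_x)$. The barycenter of $\mu_x$ is $f(x)$. Let $[t_-(x),t_+(x)]$
be the convex hull of its support. For bounded monotone $\gamma$ the functions
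$\gamma(z-f_n(x))$ converge weakly$^\ast$ to
$\langle\gamma\rangle:=\int\gamma(z-t)\,d\mu_x(t)$. By (b),
$\bar\sigma=\mathcal A\phi+\langle\tau\rangle E$, where $\phi=0$ for $z<-Z$ and
$\phi=P$ for $z>Z$, with $P$ as above.

The functions $\psi_n=\int_{-\infty}^z(\sigma_n)_{11}$ satisfy
$\del_x\psi_n=-(\sigma_n)_{13}+\int_{-\infty}^z(r_n)_1$. They are therefore
bounded in $W^{1,2}$ and converge strongly in $L^2$ to $\phi_z$. By (a),
$\psi_n\mathbf 1_{\{z<f_n-a\}}\to0$ in $L^1$. It follows that
$\phi_z(x,z)\,\mu_x((z+a,\infty))=0$ a.e. The same argument applies to
$\int_z^\infty(\sigma_n)_{11}$, and integration in $z$ gives
\begin{equation}\label{E:limitbc}
\phi=0\ \text{ on }\{z<t_+-a\},\qquad\phi=P\ \text{ on }\{z>t_-+a\}.
\end{equation}
Since $P\ne0$ a.e., we have $t_+-t_-\le h$ a.e. Since $t_-\le f\le t_+$, the
function $\phi$ is an Airy function for $f$. Let $\sigma\in\Sigma(f)$ be its
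stress.

To compare energies we replace the snow by an equally heavy column of material.
Put $\hat\tau(t)=\min\{p,\rho(t+a)_+\}$. The difference $\hat\tau-\tau$ is
bounded and supported in $[a,a+s/\rho]$. With
$c_*=L\int_\R(\hat\tau-\tau)^2$, condition (a) gives
\[
\|\sigma_n+(\hat\tau-\tau)(z-f_n)E\|^2=\|\sigma_n\|^2+c_*+o(1).
\]
The fields on the left converge weakly to
$\mathcal A\phi+\langle\hat\tau\rangle E$. Also
$\|\mathcal A\phi+\hat\tau(z-f)E\|^2=\|\sigma\|^2+c_*$. So it suffices to show
\begin{equation}\label{E:jensen}
|\phi_{xx}+\langle\hat\tau\rangle|\ge|\phi_{xx}+\hat\tau(z-f)|\quad\text{a.e.}
\end{equation}
Let $t$ range over $[t_-,t_+]$. If $t_+-a<z<t_-+a$, then $z-t\in(-a,a)$, where
$\hat\tau$ is affine, and equality holds. If $z<t_+-a$, then $\phi_{xx}=0$ by
\eqref{E:limitbc}, and $z-t\in(-\infty,a)$, where $\hat\tau$ is convex and
nonnegative. If $z>t_-+a$, then $\phi_{xx}=-p$, and $z-t\in(-a,\infty)$, where
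$p-\hat\tau$ is convex and nonnegative. In the last two cases
\eqref{E:jensen} is Jensen's inequality.

If $\mu_x$ is not a Dirac mass, then \eqref{E:jensen} is strict for
$t_--a<z<f-a$. Thus $\|\sigma_n\|^2\to J(f)$ forces every Young measure
generated by a subsequence to be a Dirac mass a.e. This proves the last
statement.
\end{proof}

For $x\in[0,L]$ let $\overline f(x)$ and $\underline f(x)$ be the essential
upper and lower limits of $f$ at $x$. The sets
\[
K_-=\{(x,z)\in\overline S\ |\ z\le\overline f(x)-a\},\qquad
K_+=\{(x,z)\in\overline S\ |\ z\ge\underline f(x)+a\}
\]
are closed. By \eqref{E:bc} and (T1), the traces of an Airy function on
\emph{every} vertical line satisfy
\begin{equation}\label{E:every}
\phi=0,\ \nabla\phi=0\ \text{ on }K_-,\qquad
\phi=P,\ \nabla\phi=\nabla P\ \text{ on }K_+.
\end{equation}
The next proof follows the approach of \cite{Chambolle}, where stresses are
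approximated through their Airy functions. We use Hedberg's theorem
\cite[Theorem 9.1.3]{AH}: if $K\subset\R^2$ is closed,
$\varphi\in W^{2,2}(\R^2)$, and the precise representatives of $\varphi$ and
$\nabla\varphi$ vanish on $K$, then $\varphi$ is a $W^{2,2}$-limit of functions
in $C_c^\infty(\R^2\setminus K)$.

\begin{proposition}\label{P:dense}
Let $f$ be an arch and $\sigma\in\Sigma(f)$. There are smooth arches $f_n$ and
$\sigma_n\in\Sigma(f_n)$ such that $f_n\to f$ in $L^1$ and $\sigma_n\to\sigma$
in $L^2$.
\end{proposition}

\begin{proof}
In Appendix \ref{A:pinch} we reduce the claim to the case
$K_-\cap K_+=\emptyset$. In that case choose a smooth $\zeta$ equal to $0$ near
$K_-$ and to $1$ near $K_+$. The function $\phi-\zeta P$ on $S$ vanishes for
$|z|>Z$. Extend it to $\varphi\in W^{2,2}(\R^2)$. By \eqref{E:every} and (T3),
the means of $\varphi$ and $\nabla\varphi$ over discs shrinking to any point of
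$K=K_-\cup K_+$ tend to zero. Hedberg's theorem therefore gives smooth
functions $\phi_n\to\phi$ in $W^{2,2}$ and numbers $d_n\to0$, $d_n>0$, such
that, in $S$, $\phi_n=0$ within distance $d_n$ of $K_-$ and $\phi_n=P$ within
distance $d_n$ of $K_+$.

Let $f_n$ be a mollification of $\sgn(f)(|f|-d_n/3)_+$ at a scale less than
$d_n/3$. If the scale is small enough, then $f_n$ is a smooth arch, because $H$
is continuous and vanishes at the ends. We have $f_n\to f$ in $L^1$. The sets
$\{z<f_n-a\}$ and $\{z>f_n+a\}$ lie within distance $d_n$ of $K_-$ and $K_+$,
respectively. So $\phi_n$ is an Airy function for $f_n$, and the stresses
converge by \eqref{E:tau} and \eqref{E:airy}.
\end{proof}

\begin{theorem}\label{T:arch}
Let $\nu=0$, $\rho>0$ and $s\ge0$. The compliance of arches is sequentially
weakly$^\ast$ lower semicontinuous and attains its minimum $\ma$. This minimum
equals the infimum over smooth arches. Every minimizing sequence has a
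subsequence that converges in $L^1(I)$ to an optimal arch.
\end{theorem}

\begin{proof}
The set of arches is weakly$^\ast$ sequentially compact, and $\ma<\infty$ by
\eqref{E:example}. Apply Proposition \ref{P:lsc} to the optimal stresses, and
then Proposition \ref{P:dense}.
\end{proof}

\section{Corrugated roofs below the energy of all arches}\label{S:gap}

The following inequality measures what two arches gain by sharing their
stresses.

\begin{proposition}[Mixing]\label{P:mix}
Let $f,g$ be arches, $\sigma\in\Sigma(f)$, $\tilde\sigma\in\Sigma(g)$ and
$0<\lambda<1$. Then
\begin{equation}\label{E:mix}
\mr\le(1-\lambda)\|\sigma\|^2+\lambda\|\tilde\sigma\|^2
-\lambda(1-\lambda)\int_{\Omega_f\cap\Omega_g}|\sigma-\tilde\sigma|^2 .
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{P:dense} we may assume that $f$ and $g$ are smooth. Take
$b=1$. Let $k$ be the indicator function of the interval of length $\lambda$
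centered at $\frac12$. Let $k_\delta:[0,1]\to[0,1]$ be Lipschitz and equal to
$k$ outside a set $Y_\delta$ of measure $\delta$. Put
\[
F(x,y)=(1-k_\delta(y))f(x)+k_\delta(y)g(x).
\]
Then $F\in\UL$, and each slice $y=\mathrm{const}$ of $\Omega_F$ contains
$\Omega_f\cap\Omega_g$. For $y\notin Y_\delta$ we give the slice the stress
$\sigma$ if $k(y)=0$ and $\tilde\sigma$ if $k(y)=1$. For $y\in Y_\delta$ we use
the stress given by \eqref{E:example}, which is bounded independently of $y$
and $\delta$. This defines an element of $\Sigma(F)$.

Let $\kappa''=k-\lambda$ with $\kappa(0)=\kappa'(0)=0$. Since $k-\lambda$ is
orthogonal to affine functions, also $\kappa(1)=\kappa'(1)=0$. Given a
symmetric plane field $\theta\in C_c^\infty(\Omega_f\cap\Omega_g)$, define
\[
T_\parallel=\kappa''(y)\,\theta,\qquad T_\perp=-\kappa'(y)\dv\theta,\qquad
T_{22}=\kappa(y)\dv\dv\theta .
\]
Extended by zero, $T$ is divergence free in $\R^3$, and it vanishes outside
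$\Omega_F$. So we may add it to our stress. Applying Lemma \ref{L:fold} and
letting $\delta\to0$, we get
\begin{align*}
\mr&\le(1-\lambda)\|\sigma-\lambda\theta\|^2
+\lambda\|\tilde\sigma+(1-\lambda)\theta\|^2\\
&=(1-\lambda)\|\sigma\|^2+\lambda\|\tilde\sigma\|^2
+\lambda(1-\lambda)\int\big(|\theta|^2-2(\sigma-\tilde\sigma):\theta\big).
\end{align*}
Now let $\theta\to\sigma-\tilde\sigma$ in $L^2(\Omega_f\cap\Omega_g)$.
\end{proof}

Suppose that $s=0$. For $\sigma\in\Sigma(f)$ the inverted stress
\[
\sigma^*(x,z)=\begin{pmatrix}-\sigma_{11}&\sigma_{13}\\
\sigma_{13}&-\sigma_{33}\end{pmatrix}(x,-z)
\]
belongs to $\Sigma(-f)$ and has the same norm. If $\sigma$ and $\sigma^*$
agreed on the overlap, the protruding parts would have to carry their weight
without any support. The next lemma makes this precise for measurable arches.

\begin{lemma}\label{L:rigid}
Let $s=0$, let $f$ be an arch and $\sigma\in\Sigma(f)$. If $\sigma=\sigma^*$
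a.e.\ on $\Omega_f\cap\Omega_{-f}$, then $f=0$ a.e.
\end{lemma}

\begin{proof}
Let $\phi$ be the Airy function of $\sigma$. The total shear force $V=-P_x$ is
an affine function of $x$ with slope $p=2\rho a$. For $z>0$ put
\[
\alpha(x,z)=V(x)+\phi_x(x,z),\qquad\beta(x,z)=-\phi_x(x,-z),\qquad D=\alpha-\beta .
\]
These are $W^{1,2}$-functions that vanish for $z>Z$. On the overlap,
$\sigma_{13}$ is even in $z$ and $\sigma_{33}$ is odd. So \eqref{E:airy} gives
\[
D_z=0,\qquad D_x=p-\tau_f(x,z)-\tau_f(x,-z)=2\rho f(x)
\qquad\text{a.e.\ on }\{0<z<a-|f|\}.
\]
The set $X=\{x\in[0,L]\ |\ -a<\underline f(x)\le\overline f(x)<a\}$ is
relatively open and contains $0$ and $L$. Near each point of $X$ the last
identities hold on a rectangle based on the line $z=0$. Hence there is a
function $w$ on $X$, Lipschitz on each component, such that $w'=2\rho f$ and
$D(x,z)=w(x)$ for $0<z<a-|f(x)|$ and a.e.\ $x\in X$. Together with
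\eqref{E:bc} this shows that, for a.e.\ $x\in X$ and $z>0$,
\begin{equation}\label{E:products}
\beta\,(D-w)=0\ \text{ if }f(x)\ge0,\qquad
\alpha\,(D-w)=0\ \text{ if }f(x)\le0 .
\end{equation}

The trace $D(0,\cdot)$ equals $w(0)$ on $(0,a)$ and $0$ on $(a,\infty)$. By
(T2), $w(0)=0$, and likewise $w(L)=0$. Suppose next that both $\{f\ge0\}$ and
$\{f\le0\}$ have positive measure in every neighborhood of a point $x_0\in X$.
By (T1) both identities \eqref{E:products} hold at $x_0$, so $D(D-w)=0$ there.
Since $D(x_0,z)$ equals $w(x_0)$ for small $z$ and $0$ for large $z$, (T2)
gives $w(x_0)=0$. Therefore, on each component of $\{w\ne0\}$, either $f>0$
a.e.\ or $f<0$ a.e. In particular,
\begin{equation}\label{E:monotone}
w\text{ is strictly monotone on each component of }\{w\ne0\}.
\end{equation}
If $X=[0,L]$, this forces $w=0$, and so $f=0$.

Otherwise let $x_1\le x_2$ be the first and last points of $[0,L]\setminus X$.
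Put $w_1=w(x_1-)$ and $w_2=w(x_2+)$. We claim that
\begin{equation}\label{E:signs}
V(x_1)=|w_1|,\qquad V(x_2)=-|w_2|.
\end{equation}
Replacing $(f,\sigma)$ by $(-f,\sigma^*)$ preserves $V$ and exchanges $\alpha$
and $\beta$. For the first identity we may thus assume
$\overline f(x_1)\ge a$. Then $\beta(x_1,\cdot)=0$ by \eqref{E:every}. The
traces of $\alpha$ and $\beta$ on $(0,x_1)\times\{0\}$ are $(V+w)/2$ and
$(V-w)/2$. Applying (T2) to $\beta$ at the corner $(x_1,0)$ gives $V(x_1)=w_1$.

Suppose that $w_1<0$. By \eqref{E:monotone} and $w(0)=0$, we have $f<0$ a.e.\
just left of $x_1$. Then \eqref{E:products} and (T1) give
$\alpha(\alpha-w_1)=0$ on $x=x_1$, and so $\alpha(x_1,\cdot)=0$ by (T2).
Applying (T2) to $\alpha$ at the corner yields $0=V(x_1)+w_1=2w_1$, a
contradiction. This proves the first identity in \eqref{E:signs}. At $x_2$ we
may assume $\overline f(x_2)\ge a$ and obtain $V(x_2)=w_2$ in the same way.
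Now $w_2>0$ and $w(L)=0$ would force $f<0$ just right of $x_2$, which leads to
the same contradiction.

Since $V$ is strictly increasing, \eqref{E:signs} implies $x_1=x_2$ and
$w_1=w_2=0$. By \eqref{E:monotone}, $w$ vanishes on both components of $X$, and
again $f=0$ a.e.
\end{proof}

\begin{lemma}\label{L:flat}
If $s=0$, then $\mr<J(0)$, where $0$ is the flat arch.
\end{lemma}

\begin{proof}
Let $\bu$ be the plane displacement of $\Omega_0=I\times(-a,a)$, so that
$\sigma=e(\bu)$ is the optimal stress. It is smooth up to the boundary away
from the corners. By uniqueness, $u_1$ is odd and $u_3$ is even in $z$. By
Appendix \ref{A:corner},
$\bu\in W^{2,2}(\Omega_0)\cap C^1(\overline{\Omega_0})$. We write
$[\psi]=\psi(x,a)-\psi(x,-a)$.

The field $\bv=\del_z\bu$ satisfies $\dv e(\bv)=0$ and vanishes on the walls.
On $z=\pm a$ we have $v_3=\sigma_{33}=0$ and
$\del_z\sigma_{13}=-\del_x\sigma_{11}$. For $\zeta\in C_c^\infty(I)$ it follows
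that
\[
\int_{\Omega_0}e(\bv):e(\zeta\bv)=-\int_I\zeta\,[v_1\del_x\sigma_{11}]
=\int_I\zeta\,[\sigma_{11}\del_z\sigma_{11}]+\int_I\zeta'\,[\sigma_{11}v_1].
\]
Take $0\le\zeta\le1$ with $\zeta=1$ on $(\delta,L-\delta)$ and
$|\zeta'|\le2/\delta$, and let $\delta\to0$. The left side tends to
$\|e(\bv)\|^2$ by Hardy's inequality. The last term tends to zero, since $v_1$
is continuous and vanishes at the corners. Moreover $e(\bv)\ne0$. Otherwise
$\bv=0$, so $\sigma$ would be independent of $z$, and the boundary condition
would give $\sigma\be_3=0$, contrary to $\dv\sigma=\rho\be_3$. Hence
\begin{equation}\label{E:positive}
[\sigma_{11}\del_z\sigma_{11}]>0\quad\text{at some point }x_*\in I.
\end{equation}

For $x$ near $x_*$ extend $\bu$ smoothly across $z=\pm a$. Put
\[
\Phi(x,r)=\int_{r-a}^{r+a}\big(|e(\bu)|^2+2\rho u_3\big)\,dz .
\]
By parity, $\Phi_r(x,0)=0$. Since $\sigma_{13}=\sigma_{33}=\del_zu_3=0$ on
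$z=\pm a$, we have $\Phi_{rr}(x,0)=2[\sigma_{11}\del_z\sigma_{11}]$. Let
$g=tg_0$, where $g_0\ne0$ is smooth and supported close to $x_*$. For small
$t>0$ this is an arch, and \eqref{E:positive} gives $c>0$ such that
\[
2\ell_g(\bu)-\int_{\Omega_g}|e(\bu)|^2=-\int_I\Phi(x,g(x))\,dx
\le-\int_I\Phi(x,0)\,dx-ct^2=J(0)-ct^2 .
\]

Let $\phi$ be the Airy function of $\sigma$. Its polynomial does not depend on
$z$, because $P_z=\int\sigma_{11}\,dz=0$. Thus $\phi(x,z-g(x))$ is an Airy
function for $g$. Its stress satisfies $\tilde\sigma=e(\bu)+O(t)$ uniformly on
$\Omega_g$, and $\Omega_g\setminus\Omega_0$ has measure $O(t)$. Using
$\int\tilde\sigma:e(\bu)=\ell_g(\bu)$ we obtain
\begin{align*}
\|\tilde\sigma\|^2-\int_{\Omega_0\cap\Omega_g}|\sigma-\tilde\sigma|^2
&=2\ell_g(\bu)-\int_{\Omega_g}|e(\bu)|^2
+\int_{\Omega_g\setminus\Omega_0}|\tilde\sigma-e(\bu)|^2\\
&\le J(0)-ct^2+O(t^3).
\end{align*}
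Fix $t$ so that this is less than $J(0)$. With $f=0$, the right side of
\eqref{E:mix} then has value $J(0)$ and negative derivative at $\lambda=0$.
\end{proof}

\begin{theorem}\label{T:gap}
Let $\nu=0$. The strict inequality
\begin{equation}\label{E:gap}
\mr<\ma
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] The span, the thickness and the envelope are arbitrary, and
$0\le s\le s_0\,\rho h$, where $s_0>0$ depends only on $L$, $h$ and $H$.
\item[(ii)] The loads $\rho>0$ and $s\ge0$ are arbitrary, $H(x)=H_1(x/L)$ for
an envelope $H_1$ on $[0,1]$, and $L\ge L_0$, where $L_0$ depends only on $h$
and $H_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) First let $s=0$. Take an optimal arch $f$ and its optimal stress $\sigma$.
If $f=0$, use Lemma \ref{L:flat}. Otherwise \eqref{E:mix} and Lemma
\ref{L:rigid} give
\[
\mr\le\ma-\frac14\int_{\Omega_f\cap\Omega_{-f}}|\sigma-\sigma^*|^2<\ma .
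\]
For $s>0$ we compare the loads $(\rho,s)$ and $(p/h,0)$. Adding
$\frac sh(z-F+a)\mathbf 1_{\Omega_F}E$ maps the admissible stresses for the
first pair bijectively onto those for the second, and likewise for arches. So
each of $\mr^{1/2}$ and $\ma^{1/2}$ changes by at most $s\sqrt{Lh/3}$. For the
second pair their difference is $p$ times a positive number that depends only
on $L$, $h$ and $H$. This proves (i).

(ii) By homogeneity let $p=1$. Consider a measurable $f$ on $(0,1)$ with
$|f|\le H_1$, a polynomial $M$ with $M''=1$, and $N\in\R$. Put
\begin{align*}
\Lambda&=\Big(\frac Nh+\frac{12}{h^3}(M-Nf)(z-f)\Big)\mathbf 1_{\{|z-f|<a\}},\\
B(f,M,N)&=\|\Lambda\|^2=\int_0^1\Big(\frac{N^2}h+\frac{12}{h^3}(M-Nf)^2\Big).
\end{align*}
Among functions on $(f(x)-a,f(x)+a)$ with integral $N$ and first moment $M(x)$,
the function $\Lambda(x,\cdot)$ has the least $L^2$-norm. For any admissible
stress of an arch of span $L$ we have
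$P(x,z)=\int(z-t)\sigma_{11}(x,t)\,dt$. So the integral and the first moment of
$\sigma_{11}(x,\cdot)$ have the form $L^2N$ and $L^2M(x/L)$. Hence
$\ma\ge L^5B_*$, where $B_*=\inf B$.

Pointwise minimization in $f$ turns $B$ into
\[
\frac{N^2}h+\frac{12}{h^3}\int_0^1(|M|-|N|H_1)_+^2 .
\]
This function of $(M,N)$ is continuous and coercive, so it has a minimizer. At
the minimizer $N\ne0$, because the one-sided derivative in $|N|$ at zero is
negative. The corresponding $f_*$ is the truncation of $M/N$ at $\pm H_1$.

Keep this pair $(M,N)$ and let $f$ be a smooth arch on $(0,1)$. The function
$\phi=\int_{-\infty}^z(z-t)\Lambda(x,t)\,dt$ is $C^1$ and piecewise smooth, so
$L^2\phi(x/L,z)$ is an Airy function for $f(\cdot/L)$. Its stress is
$L^2\Lambda(x/L,z)\,\be_1\otimes\be_1+O(L)$, uniformly in $\rho$ and $s$. Do
the same for $(-f,M,-N)$ and apply \eqref{E:mix} with $\lambda=\frac12$. As
$L\to\infty$ this gives
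\[
\frac{\mr}{L^5}\le B(f,M,N)
-\int_0^1(h-2|f|)_+\Big(\frac Nh-\frac{12}{h^3}(M-Nf)f\Big)^2+O(L^{-1}).
\]
For $f=f_*$ the integral is positive, since the integrand tends to $N^2/h$ at
the ends. If $f$ is a smooth arch uniformly close to $f_*$, the first two terms
together are therefore less than $B_*$. This proves (ii).
\end{proof}

\section{Oscillation and non-existence of optimal roofs}\label{S:none}

For an integer $k\ge1$ divide $(0,b)$ into $k$ equal intervals. Let
$\Pi_kF(x,\cdot)$ be the function that equals the mean of $F(x,\cdot)$ on each
of them. The numbers $\mr$ and $\ma$ continue to refer to $\nu=0$.

\begin{theorem}\label{T:main}
Assume \eqref{E:gap}. There is $\eta>0$, depending only on $L$, $h$, $H$,
$\rho$ and $s$, with the following property. Let $U$ be one of $\UL$, $\UC$ and
$\UM$. Let $b>0$, $k\ge1$, $\eps\ge0$ and $\nu$ satisfy
\[
\eps+\nu^2\le\eta\min\{1,(b/k)^2\}.
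\]
If $F\in U$ and $J_\nu(F)\le\inf_UJ_\nu+b\eps$, then
\[
\|F-\Pi_kF\|_{L^1(\omega)}\ge\eta\,b .
\]
\end{theorem}

\begin{proof}
Suppose that the claim fails for $\eta=1/n$ and every $n$. We omit the index
$n$ from the corresponding $U,b,k,\eps,\nu,F$, and put $d=b/k$. Let $\sigma$ be
the optimal stress for $J_\nu(F)$. Since
$|j_\nu(\sigma)-|\sigma|^2|\le2|\nu||\sigma|^2$ and $\UL\subset U$,
\begin{equation}\label{E:total}
\|\sigma\|^2\le b\,(\mr+o(1)).
\end{equation}
By Lemma \ref{L:fold}, $\inf_UJ_\nu\le\int j_\nu(\sigma_\parallel)$. Also
\begin{align*}
j_\nu(\sigma)-j_\nu(\sigma_\parallel)
&=2(1+\nu)|\sigma_\perp|^2+\sigma_{22}^2-2\nu\sigma_{22}\tr\sigma_\parallel\\
&\ge2(1+\nu)|\sigma_\perp|^2-\nu^2(\tr\sigma_\parallel)^2 .
\end{align*}
Hence, with $C$ independent of $n$,
\begin{equation}\label{E:shear}
\|\sigma_\perp\|^2\le Cb\,(\eps+\nu^2)\le Cb\,d^2/n .
\end{equation}

For each of the $k$ intervals $Y$ put
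\[
A_Y=\frac1d\int_Y\|\sigma\|_{L^2(S)}^2\,dy,\qquad
B_Y=\frac1d\int_Y\Big(d^{-2}\|\sigma_\perp\|_{L^2(S)}^2
+\|F-\Pi_kF\|_{L^1(I)}\Big)dy .
\]
By \eqref{E:total}, \eqref{E:shear} and the failure of the claim, the average
of $A_Y+\sqrt n\,B_Y$ over all $Y$ is at most $\mr+o(1)$. So we can choose
$Y=(y_n,y_n+d)$ with $A_Y\le\mr+o(1)$ and $B_Y\to0$. Let $f_n$ be the arch
given by $\Pi_kF$ on $Y$.

By \eqref{E:gap} there is a nonnegative $\zeta\in C_c^\infty(0,1)$ with
$\int\zeta=1$ and $\mr\max\zeta<\ma$. Put
\[
\zeta_n(y)=\frac1d\,\zeta\Big(\frac{y-y_n}d\Big),\qquad
\sigma_n=\int\zeta_n\sigma_\parallel\,dy,\qquad\tau_n=\int\zeta_n\tau_F\,dy .
\]
Jensen's inequality gives $\|\sigma_n\|^2\le A_Y\max\zeta$, so
$\limsup_n\|\sigma_n\|^2<\ma$. The part of the slice $\Omega_{F(\cdot,y)}$
outside $\Omega_{f_n}$ has measure at most $\|F(\cdot,y)-f_n\|_{L^1(I)}$.
Therefore
\[
\int_{S\setminus\Omega_{f_n}}|\sigma_n|\le C(A_YB_Y)^{1/2}\to0 .
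\]
Testing the equilibrium condition with $\zeta_n(y)\bv(x,z)$, where $\bv$ is a
plane field, gives
\[
\dv(\sigma_n-\tau_nE)=\int\zeta_n'\,\sigma_\perp\,dy .
\]
The right side has $L^2$-norm at most $CB_Y^{1/2}$. By \eqref{E:tau} the same
bound holds for $\tau_n-\tau_{f_n}$, and this difference does not enter the
first component of the equation. So Proposition \ref{P:lsc} applies along a
weakly$^\ast$ convergent subsequence of $(f_n)$. It yields an arch $f$ with
$J(f)<\ma$, a contradiction.
\end{proof}

\begin{corollary}\label{C:none}
Assume \eqref{E:gap}, as holds for $s=0$ and in the other cases of Theorem
\ref{T:gap}.
\begin{enumerate}
\item[(i)] Let $\nu=0$, and let $U=\UM$ or $\UL\subset U\subset\UC$. Then $J$
has no minimizer in $U$, and no minimizing sequence has a subsequence that
converges in $L^1(\omega)$.
\item[(ii)] Let $\eps\ge0$ and $0<\eps+\nu^2\le\eta\min\{1,b^2\}$. Every
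$F\in\UL$ with $J_\nu(F)\le\inf_{\UL}J_\nu+b\eps$ satisfies
\[
\mathcal H^2(\Gamma_{\mathrm{up}})\ge\int_\omega|\del_yF|
\ge\frac{\eta^{3/2}\,b}{2\sqrt{\eps+\nu^2}} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Lemma \ref{L:cont} it suffices to consider $\UC$ and $\UM$. If a
minimizing sequence converged to $F$ in $L^1$, Theorem \ref{T:main} would give
$\|F-\Pi_kF\|_{L^1}\ge\eta b$ for all $k$. This is impossible, because
$\Pi_kF\to F$ in $L^1$. A minimizer would give a constant minimizing sequence.

(ii) Apply Theorem \ref{T:main} with
$k=\lfloor b\sqrt{\eta/(\eps+\nu^2)}\rfloor\ge1$, and use the inequality
$\|F-\Pi_kF\|_{L^1}\le\frac bk\int_\omega|\del_yF|$.
\end{proof}

We finally turn to roofs clamped on all four sides. Let $U^{\mathrm{cl}}$
consist of the $F\in\UL$ that vanish on $\del\omega$. Define $J^{\mathrm{cl}}$
like $J$, with test fields in $C_c^\infty(\omega\times\R)^3$. We show that any
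given slope bound costs a fixed fraction of the compliance once the roof is
wide enough.

\begin{corollary}\label{C:four}
Let $\nu=0$ and assume \eqref{E:gap}. There is $c>0$ such that for every
$K\ge1$ and all $b\ge b_0(K)$, each $F\in U^{\mathrm{cl}}$ with Lipschitz
constant at most $K$ satisfies
\[
J^{\mathrm{cl}}(F)\ge\inf_{U^{\mathrm{cl}}}J^{\mathrm{cl}}+c\,b\,K^{-2}.
\]
Here $c$ and $b_0(K)$ may depend on $L$, $h$, $H$, $\rho$ and $s$.
\end{corollary}

\begin{proof}
Let $b\ge1$, $d_0=K^{-1}\min\{1,\eta/(2L)\}$ and $k=\lceil b/d_0\rceil$. Then
$d_0/2\le b/k\le d_0$ and $\|F-\Pi_kF\|_{L^1}\le\eta b/2$. Theorem \ref{T:main}
implies
\begin{equation}\label{E:free}
J(F)\ge b\,(\mr+\eta d_0^2/4).
\end{equation}

Cut $\Omega_F$ into pieces of width between $1$ and $2$. They are uniformly
bi-Lipschitz images of a box, hence John domains with uniform constants. Korn's
inequality modulo rigid motions holds on them with a uniform constant
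\cite{DRS}, and the rigid motion is controlled by its trace on the walls. Thus
$\|\bv\|_{W^{1,2}(\Omega_F)}\le C_K\|e(\bv)\|$ for $\bv\in\mathcal D$, with
$C_K$ independent of $b$ and $F$, all norms being taken on $\Omega_F$. Let
$\zeta\in C_c^\infty(0,b)$ take values in $[0,1]$, equal $1$ at distance at
least $\sqrt b$ from the ends, and satisfy $|\zeta'|\le2/\sqrt b$. After
enlarging $C_K$ we have
\[
\|e(\zeta\bv)\|\le(1+C_Kb^{-1/2})\|e(\bv)\|,\qquad
|\ell_F((1-\zeta)\bv)|\le C_Kb^{1/4}\|e(\bv)\|.
\]
By \eqref{E:dual},
$J(F)^{1/2}\le(1+C_Kb^{-1/2})J^{\mathrm{cl}}(F)^{1/2}+C_Kb^{1/4}$. So
\eqref{E:free} holds for $J^{\mathrm{cl}}(F)$ up to an error $o(b)$ that is
uniform in $F$.

It remains to show that
$\inf_{U^{\mathrm{cl}}}J^{\mathrm{cl}}\le b\,\mr+o(b)$. Take an almost optimal
Lipschitz profile of width $1$, and place $\lfloor b\rfloor-2$ successively
reflected copies side by side. In the two remaining end strips, of equal width
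in $[1,\frac32)$, interpolate linearly to zero. Give each piece its optimal
stress with free sides. The resulting stress is admissible, and the end strips
have energy bounded independently of $b$. This gives the required bound.
\end{proof}

\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] Corollary \ref{C:none} (i) applies to the class of all continuous
profiles whose roofs have a cone property, or are uniform domains, with
unspecified parameters. So each such roof is strictly improved by a Lipschitz
roof.
\item[(ii)] For $s=\nu=0$, removing the envelope does not restore existence
among continuous profiles that vanish at the two walls. Each of them lies
within some envelope and can be improved there.
\item[(iii)] We have not decided existence for $\nu\ne0$, for four clamped
sides, or for heavy snow on a short span. We also do not claim that optimal
arches are continuous, or that the exponent in Corollary \ref{C:none} (ii) is
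sharp.
\end{enumerate}
\end{remark}

\appendix

\section{Regularity at the corners of the flat arch}\label{A:corner}

We use the corner expansion for the plane Lam\'e system
\cite{Grisvard,Nicaise}. Consider a corner of angle $\vartheta$ with one
clamped and one traction-free side. For Lam\'e constants $\lambda,\mu$ the
singular exponents are the roots $\gamma$ of
\[
(\lambda+\mu)(\lambda+3\mu)\sin^2(\gamma\vartheta)
=(\lambda+2\mu)^2-(\lambda+\mu)^2\gamma^2\sin^2\vartheta .
\]
Let $q>2$ and suppose that no root has real part $2-2/q$. Near the corner, a
weak solution with smooth volume force is then a $W^{2,q}$-field plus a
combination of the singular solutions belonging to the roots with
$0<\operatorname{Re}\gamma<2-2/q$. A simple root contributes just one
solution of the homogeneous problem in the sector, homogeneous of degree
$\gamma$.

In our case $\lambda=0$ and $\vartheta=\pi/2$, and the equation reads
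\[
3\cos\pi\gamma=2\gamma^2-5 .
\]
For $\gamma=\xi+it$ its imaginary part is $-3\sin(\pi\xi)\sinh(\pi t)=4\xi t$.
If $0<\xi\le1$, this forces $t=0$. Then $2\xi^2-5\ge-3$, so $\gamma=1$. This
root is simple, and at the wall $x=0$ its solution is the smooth field
$x\be_1$. Each vertical strip contains only finitely many roots. Taking $q>2$
close to $2$, we conclude that
$\bu\in W^{2,q}(\Omega_0)\subset C^1(\overline{\Omega_0})$.

\section{A technical remark on pinched arches}\label{A:pinch}

We complete the proof of Proposition \ref{P:dense}. Suppose that
$(x_0,z_0)\in K_-\cap K_+$. Then $\overline f(x_0)-\underline f(x_0)\ge h$, so
$x_0\in I$. By \eqref{E:every} and (T3), $P$ and $\nabla P$ vanish at
$(x_0,z_0)$. Hence
\[
P=-\tfrac p2(x-x_0)^2 .
\]
In particular, for any arch that has an Airy function with this $P$, the sets
$K_\pm$ can meet only over $x_0$. Moreover $\phi$ and $\nabla\phi$ have zero
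trace on the whole line $x=x_0$. With $R_\delta=\{|x-x_0|<2\delta,\ |z|<Z\}$,
Poincar\'e's inequality therefore gives
\begin{equation}\label{E:small}
\int_{R_\delta}\big(\delta^{-4}\phi^2+\delta^{-2}|\nabla\phi|^2+|\nabla^2\phi|^2\big)
\le C\int_{R_\delta}|\nabla^2\phi|^2\to0\quad(\delta\to0).
\end{equation}
We modify $(f,\phi)$ in three steps. Each keeps $P$ and makes an arbitrarily
small change in $L^1\times W^{2,2}$. The final arch is continuous near $x_0$, so
its sets $K_\pm$ are disjoint.

First replace $(f,\phi)$ by $(qf,\phi(x,z/q))$, with $q<1$ close to $1$. As $P$
does not depend on $z$, \eqref{E:bc} is preserved, and so are the zero traces
on $x=x_0$. Now $|f|\le qH$.

Next choose a smooth $\gamma$ on $[0,\infty)$ with $\gamma'>0$, $\gamma(0)=1$
and $\gamma(t)=t$ for $t\ge2$. With $t=|x-x_0|/\delta$, put
$\theta(x)=x_0+\sgn(x-x_0)\,\delta\gamma(t)$, and replace the pair by
\[
f(\theta(x)),\qquad\frac{t^2}{\gamma(t)^2}\,\phi(\theta(x),z).
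\]
The factor equals $P(x)/P(\theta(x))$, so \eqref{E:bc} is preserved. The new
function and its gradient have zero trace on $x=x_0$ from both sides, so it
belongs to $W^{2,2}$. The change is small by \eqref{E:small}. For small
$\delta$ the new arch satisfies $|f|\le q'H$ with some $q'<1$. Its one-sided
essential oscillations at $x_0$ are less than $h$, because they are bounded by
the oscillations of the previous arch at $x_0\pm\delta$. So there are $r>0$ and
constants $c_\pm$, with $|c_\pm|<H(x_0)$, such that $|f-c_\pm|\le a-r$ a.e.\ on
a right and a left neighborhood of $x_0$, respectively.

Finally take a new, small $\delta$. Put
$g=c_-+(c_+-c_-)\chi_1((x-x_0)/\delta)$. Let $\zeta(x)$ be smooth, equal to $0$
for $|x-x_0|\le\delta$ and to $1$ for $|x-x_0|\ge2\delta$, with
$|\zeta^{(j)}|\le C\delta^{-j}$ for $j\le2$. Replace $f$ by $g$ on
$|x-x_0|<\delta$, and replace $\phi$ by
\[
\zeta\phi+(1-\zeta)\,P\,\chi_r(z-g(x)).
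\]
By the choice of $r$ and $c_\pm$, this is an Airy function for the new arch.
The first term tends to $\phi$ on $\{|z|<Z\}$ by \eqref{E:small}. In that
region the second term is supported in $R_\delta$ and has bounded second
derivatives, because $P=O(\delta^2)$ and $P'=O(\delta)$ there. Nothing changes
for $|z|>Z$. This completes the reduction.

\section{On the approximation of continuous roofs}\label{A:cont}

We prove Lemma \ref{L:cont}. Let $F\in\UC$ with $J(F)<\infty$, and let
$0<\delta\le a/4$. Truncation and mollification, as in Proposition
\ref{P:dense}, give $F_\delta\in\UL$ with $|F_\delta-F|\le\delta$. Fix a smooth
$G$ with $|G-F|\le a/4$ on $\overline\omega$. The Lipschitz domain
$B=\{(x,y,z)\in\omega\times\R\ |\ |z-G|<a/2\}$ lies in every
$\Omega_{F_\delta}$. Put $\zeta=\chi_{a/4}(z-G)$, and for $\bv\in\mathcal D$
define
\[
\tilde\bv=\zeta\,\bv(\cdot-\delta\be_3)+(1-\zeta)\,\bv(\cdot+\delta\be_3)\in\mathcal D .
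\]
On $\Omega_F$ this uses only values of $\bv$ in $\Omega_{F_\delta}$. Write
$\mathcal E=\|e(\bv)\|_{L^2(\Omega_{F_\delta})}$. Below, $C$ is independent of
$\delta$ and $\bv$.

The term of $e(\tilde\bv)$ containing $\nabla\zeta$ has norm at most
$C\delta\|\nabla\bv\|_{L^2(B)}\le C\delta\mathcal E$, by Korn's inequality on
$B$. By convexity, the remaining part has squared norm at most
\[
\int_{\Omega_{F_\delta}}\big(\zeta(\cdot+\delta\be_3)+1-\zeta(\cdot-\delta\be_3)\big)
|e(\bv)|^2\le(1+C\delta)\mathcal E^2 .
\]
For $|t|\le a$, the value $\tilde v_3(x,y,F+t)$ is a convex combination of
values of $v_3$ at heights in $[F_\delta-a,F_\delta+a]$ within $2\delta$ of
$F_\delta+t$. Since $\del_zv_3=e(\bv)_{33}$, this gives
$|\ell_F(\tilde\bv)-\ell_{F_\delta}(\bv)|\le C\sqrt\delta\,\mathcal E$. By
\eqref{E:dual},
\[
J(F_\delta)^{1/2}\le(1+C\delta)J(F)^{1/2}+C\sqrt\delta .
\]
Letting $\delta\to0$ proves the lemma.

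\end{document}
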